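\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Ex}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\ZZ}{\Z_{p^r}}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\KER}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}

\begin{document}

\begin{frontmatter}

\title{Erasure list decoding of convolutional codes over integer residue rings:
a short proof and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a convolutional code over $\ZZ$ used on an erasure channel, list decoding
in a window means finding all solutions of $m$ parity-check equations in $e$
erased symbols. We obtain the list, its exact size and a subcubic complexity
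bound from one rank-one update of a matrix, assuming only fast matrix
multiplication. Put $\mu=\min(m,e)$ and $M=\max(m,e)$. Given the equations,
$O(M\mu^{1.38})$ operations in $\ZZ$ parametrize the list, and each element
costs $O(me)$ more. It follows that the $r$ linear systems in one pass of the
decoder of Lieb, Napp and Pinto can be solved with $O(rM\mu^{1.38})$ operations
in $\Z_p$. This implies their bound $O(r\mu^2M^{0.8})$ when $M\le\mu^{3.1}$.
Some restriction is necessary: if the equations are the input and zero tests
are counted, their bound fails as $M/\mu^5\to\infty$. We also show that their
formula for the size of the list is in general only an upper bound.
\end{abstract}

\begin{keyword}
Convolutional codes \sep finite rings \sep erasure channel \sep list decoding
\end{keyword}

\end{frontmatter}

\section{Introduction}

Convolutional codes protect a stream of symbols by parity checks that slide
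along the stream. On an erasure channel the receiver knows which symbols are
missing, and Tom\'as, Rosenthal and Smarandache \cite{TRS} showed how to recover
them, over a finite field, by solving linear systems window by window. The same
reduction applies to convolutional codes over rings \cite{MM}, but zero divisors
make the solutions harder to describe.

Lieb, Napp and Pinto \cite{LNP} treated the ring $\ZZ$. Their decoder finds the
$p$-adic digits of the erased symbols in $r$ stages, and stage $t$ solves a
system over $\Z_p$ with a certain matrix $B_t$. Consider a window with $m$
equations and $e$ erasures, and put $\mu=\min(m,e)$ and $M=\max(m,e)$. They
state that the decoder returns the complete list, that the list has
\begin{equation}\label{eq:size}
\prod_{t=0}^{r-1}p^{\,e-\rank B_t}
\end{equation}
elements, and, in \cite[Theorem~1]{LNP}, that the number of field operations is
\begin{equation}\label{eq:cost}
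O\bigl(r\mu^2M^{0.8}\bigr).
\end{equation}
They quote completeness from \cite{NPST} and the cost of solving a linear system
from \cite{Strassen}.

Linear systems over $\ZZ$ can also be solved through normal forms. The Smith
form gives the solutions and their number by an easy argument, see
\cite[Section~6.1]{Hartung}, but that argument searches the whole remaining
matrix for each pivot and yields a cubic algorithm. The work closest to ours is
by Storjohann and Mulders \cite{SM}. They compute the Howell form \cite{Howell}
with an invertible transformation matrix, and from it the general solution, at
the speed of matrix multiplication. Subcubic solution of these systems is thus
known, and our aim is a simpler proof.

The idea is to maintain a square matrix whose kernel is the span of the columns
treated so far. Each new column changes this matrix by a rank-one update, and
one formula serves whether the pivot is a unit, a nonzero zero divisor or zero.
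Back substitution then gives the list and its size. Since all steps have the
same form, halving the set of columns gives the complexity bound. We need no
normal form, no permutation or inversion of matrices, and no special shape of
the parity-check matrix. Fast matrix multiplication is the only result we
quote. The ingredients are classical: over a field the update is that of the
ABS methods \cite{ABS}, multiplying a pivot row by the annihilator of its pivot
is the device behind the Howell form \cite{Howell,SM}, and rank-one updates are
accumulated in the same way in blocked and recursive QR factorization
\cite{BVL,EG}.

Neither \eqref{eq:size} nor \eqref{eq:cost} holds without restriction, so we
prove corrected statements. The product \eqref{eq:size} is an upper bound,
attained exactly when the decoder of \cite{LNP} meets no unsolvable system. In
place of \eqref{eq:cost}, and counting the same operations, we prove
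$O(rM\mu^{1.38})$ for all $m$ and $e$. This implies \eqref{eq:cost} when
$M\le\mu^{3.1}$, and improves it when $e$ is proportional to $m$. When
$M/\mu^5\to\infty$ and $r=1$, the bound \eqref{eq:cost} is too small to inspect
the coefficients of the system, and it is false. We do not settle
\eqref{eq:cost} throughout the range in between.

Section~2 contains the rank-one update. In Section~3 we use it to decode, and we
compare the result with \eqref{eq:size} on an example. Section~4 is devoted to
the complexity.

\section{Preliminary results}

Let $p$ be a prime, $r\ge1$ and $R=\ZZ$. We write $[\,\cdot\,]_p$ for reduction
modulo $p$.

\begin{Def}
A {\bf convolutional code} $\C$ of length $n$ is a submodule of $R[D]^n$. We
call a matrix $H(D)=\sum_{l=0}^{\nu}H^lD^l$ over $R[D]$ a {\bf parity-check
matrix} of $\C$ if $H(D)w(D)=0$ for all $w(D)\in\C$.
\end{Def}

The {\bf valuation} $\val(\alpha)$ of $\alpha\in R$ is the largest $v\le r$ with
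$\alpha\in p^vR$. Thus $\alpha$ is $p^v$ times a unit, and it divides every
element of valuation at least $v$. Moreover,
\begin{equation}\label{eq:scalar}
\alpha x=\beta \text{ is solvable in } R
\quad\Longleftrightarrow\quad p^{r-v}\beta=0,
\end{equation}
and in that case there are exactly $p^v$ solutions, forming a coset of
$p^{r-v}R$. All this includes $\alpha=0$, where $v=r$.

\begin{Def}
Given $s\in R^m$, let $\pi=s_\ell$ be its first entry of least valuation, and
let $v=\val(\pi)$. Choose, by a fixed rule, $q\in R^m$ with $s=q\pi$ and
$q_\ell=1$. Let $c$ be the vector $q$ with its $\ell$-th entry replaced by
$1-p^{r-v}$. We call $(\ell,\pi,v,c)$ the {\bf pivot data} of $s$.
\end{Def}

\begin{Lem}\label{lem:update}
Let $E\in R^{m\times m}$, $U=\KER E$ and $a\in R^m$. Let $(\ell,\pi,v,c)$ be the
pivot data of $Ea$, and let $h$ be row $\ell$ of $E$.
\begin{itemize}
\item[(i)] We have $\KER(E-ch)=U+Ra$.
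\item[(ii)] If $y\in U+Ra$, then the elements $x\in R$ with $y-xa\in U$ are the
solutions of $\pi x=hy$, and there are exactly $p^v$ of them.
\end{itemize}
\end{Lem}

\begin{proof}
Let $y\in R^m$. The condition $y-xa\in U$ means $Ey=q\pi x$, and row $\ell$ of
this equation reads $hy=\pi x$. Hence
\begin{equation}\label{eq:key}
y-xa\in U\quad\Longleftrightarrow\quad Ey-q\,hy=0\ \text{ and }\ \pi x=hy .
\end{equation}
This gives (ii), because the first condition on the right does not involve $x$.
By \eqref{eq:scalar} and \eqref{eq:key}, $y$ lies in $U+Ra$ if and only if
$Ey-q\,hy=0$ and $p^{r-v}hy=0$. The $\ell$-th entry of $Ey-q\,hy$ is always
zero, and replacing it by $p^{r-v}hy$ produces $(E-ch)y$. This gives (i).
\end{proof}

\section{A decoding algorithm for erasures}

Let $w(D)=\sum_jw^jD^j\in\C$ be transmitted, where $w^j=0$ for $j<0$. Assume
that the coefficients before time $i$ are known and that the receiver can wait
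until time $i+T$. The available checks are
\[
\sum_{l=0}^{\nu}H^lw^{j-l}=0,\qquad j=i,\dots,i+T .
\]
If $H(D)$ has $n-k$ rows, these are $m=(n-k)(T+1)$ scalar
equations.\footnote{This is the number of equations used in the proof of
\cite[Theorem~1]{LNP}. In the notation of \cite[Section~2]{LNP}, the number of
rows of $H(D)$ is $n-k_0$.} Collect the $e$ erased symbols of
$w^i,\dots,w^{i+T}$ in a vector $x$ and move the known terms to the right. We
obtain
\begin{equation}\label{eq:system}
Ax=b,\qquad A=[\,a_1\ \cdots\ a_e\,]\in R^{m\times e},\quad b\in R^m,
\end{equation}
where we assume $m,e\ge1$. As in \cite{LNP}, the {\bf list} $\LL$ is the set of
solutions of \eqref{eq:system}. The transmitted symbols show that it is not
empty.

\medskip\noindent
\textbf{List decoding}:
\begin{description}
\item[\underline{Step 1}:] Put $E_0=I_m$. For $j=1,\dots,e$, let
$(\ell_j,\pi_j,v_j,c_j)$ be the pivot data of $E_{j-1}a_j$, let $h_j$ be row
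$\ell_j$ of $E_{j-1}$, and put
\[
E_j=E_{j-1}-c_jh_j .
\]
\item[\underline{Step 2}:] Put $y_e=b$. For $j=e,\dots,1$, choose a solution
$x_j\in R$ of
\begin{equation}\label{eq:back}
\pi_jx_j=h_jy_j
\end{equation}
and put $y_{j-1}=y_j-x_ja_j$.
\end{description}
\underline{\emph{Output data}}: the vectors $(x_1,\dots,x_e)^\top$ arising from
the choices in Step~2.

\begin{Thm}\label{thm:list}
Suppose that \eqref{eq:system} is solvable. Then, whatever the earlier choices,
\eqref{eq:back} has exactly $p^{v_j}$ solutions, and the output consists of the
elements of $\LL$, each obtained once. In particular,
$|\LL|=p^{v_1+\cdots+v_e}$.
\end{Thm}

\begin{proof}
Let $U_j=Ra_1+\cdots+Ra_j$ and $U_0=0$. By Lemma~\ref{lem:update}(i),
$\KER E_j=U_j$. A vector $x$ solves \eqref{eq:system} if and only if
$y_j=b-\sum_{l>j}x_la_l$ lies in $U_j$ for all $j=0,\dots,e$. Indeed, a solution
has $y_j=\sum_{l\le j}x_la_l$, and conversely $y_0\in U_0$ says $Ax=b$. Now
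$y_e\in U_e$ by assumption. If $y_j\in U_j$, then by Lemma~\ref{lem:update}(ii)
we have $y_{j-1}\in U_{j-1}$ exactly for the $p^{v_j}$ solutions of
\eqref{eq:back}.
\end{proof}

The algorithm applies to arbitrary $A$ and $b$, and one run of Step~2 decides
solvability. Indeed, if $Ax=b$ has no solution, the run either meets an
unsolvable equation \eqref{eq:back} or ends with $y_0=b-Ax\ne0$.

We turn to the decoder of \cite{LNP}, which we call the {\bf digit decoder}.
Delete the zero equations from the solvable system \eqref{eq:system}. Each of
the others can be written as $p^sgx=p^s\beta$, with $s<r$, an integer $\beta$
and an integer row $g$ such that $[g]_p\neq0$. It says
$gx\equiv\beta\pmod{p^{r-s}}$, and we call $r-s$ its {\bf order}. Starting from
$z_0=0$, stage $t=0,\dots,r-1$ chooses $u\in\{0,\dots,p-1\}^e$ with
\begin{equation}\label{eq:digit}
gu\equiv(\beta-gz_t)/p^t\pmod p
\qquad\text{for all equations of order greater than } t,
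\end{equation}
and puts $z_{t+1}=z_t+p^tu$. The matrix of \eqref{eq:digit} over $\Z_p$ is
$B_t$; in \cite{LNP} it is denoted by $[\widetilde{\mathcal H}^c_t]_p$. We
abandon a sequence of choices when \eqref{eq:digit} has no solution.

\begin{Lem}\label{lem:digit}
The vectors $z_r$ reached by the digit decoder are the elements of $\LL$. The
number $|\LL|$ is at most the product \eqref{eq:size}, with equality if and only
if no sequence of choices is abandoned. Equality holds in particular if $B_0$
has full row rank.
\end{Lem}

\begin{proof}
By induction, the vectors $z_t$ reached are those in $\{0,\dots,p^t-1\}^e$ that
satisfy each equation of order $o$ modulo $p^{\min(t,o)}$. Indeed, adding $p^tu$
does not affect these congruences, and for $o>t$ the congruence modulo $p^{t+1}$
is \eqref{eq:digit}. For $t=r$ we get $\LL$. Each system \eqref{eq:digit} has
either $p^{e-\rank B_t}$ solutions or none, which gives the bound and the case
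of equality. Finally, $B_t$ consists of rows of $B_0$. If these are independent,
\eqref{eq:digit} is always solvable.
\end{proof}

It is well known that a solution modulo $p^t$ need not lift, see for instance
\cite[Section~6.3]{Hartung}. This happens also under the assumptions of
\cite{LNP}.

\begin{Ex}
Over $\Z_4$, consider the code $\C=\KER H(D)$ and the codeword $w(D)$, where
\[
H(D)=\begin{bmatrix}1&1&D\\1&3&1+D\end{bmatrix},\qquad
w(D)=(1+2D,\ 3,\ 2)^\top .
\]
The matrix $[H(D)]_2$ has full row rank, so $H(D)$ has the form required in
\cite{LNP}. Let $i=T=0$ and erase the first two symbols of $w^0$. Then
\[
A=\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad
b=\begin{bmatrix}0\\2\end{bmatrix}.
\]
Step~1 gives
\[
\pi_1=1,\quad h_1=[\,1\ \ 0\,],\quad
E_1=\begin{bmatrix}0&0\\3&1\end{bmatrix},\quad
\pi_2=2,\quad h_2=[\,3\ \ 1\,].
\]
Step~2 solves $2x_2=2$ and then $x_1=-x_2$, so
$\LL=\{(3,1)^\top,(1,3)^\top\}$. However, $B_0$ and $B_1$ both have rank one,
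and \eqref{eq:size} equals $4$. The choice $z_1=0$ is allowed at stage $0$, but
at stage $1$ it leads to $u_1+u_2\equiv0$ and $u_1+u_2\equiv1\pmod 2$.
\end{Ex}

\section{Complexity analysis}

An {\bf operation} in $R$ is an addition, a subtraction, a multiplication, the
computation of one quotient when it exists, or the computation of
$v=\val(\alpha)$ together with $p^{r-v}$. For $r=1$ these are the field
operations and the zero test. As in \cite{LNP}, we regard the system
\eqref{eq:system} as given.

Fix $\omega\in(2,3]$ such that two $d\times d$ matrices over $R$ can be
multiplied with $O(d^\omega)$ operations. By Coppersmith and Winograd \cite{CW},
one can take $\omega=2.38$ over every commutative ring, with an absolute implied
constant. Recall that $\mu=\min(m,e)$ and $M=\max(m,e)$.

\begin{Thm}\label{thm:cost}
For every $A\in R^{m\times e}$, the pivot data and the rows $h_j$ of Step~1 can
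be computed with $O(M\mu^{\omega-1})$ operations in $R$. Each run of Step~2 then
takes $O(me)$ operations in $R$.
\end{Thm}

\begin{proof}
Step~2 uses $O(m)$ operations for each $j$. When Step~1 is applied to an
$m\times d$ matrix $X$, collect the columns $c_j$ in $C\in R^{m\times d}$ and
the rows $h_j$ in $P\in R^{d\times m}$. The last matrix of the run is then
$E=I_m-CP$.

Split $X=[\,X'\ X''\,]$. Let $C',P',E'$ result from $X'$, and let $C'',P''$
result from $E'X''$. Continuing from $E'$ with the columns of $X''$ is the same
as starting from $I_m$ with the columns of $E'X''$, except that each $E_j$ and
$h_j$ is multiplied by $E'$ on the right. Indeed, by induction the two runs take
the pivot data of the same vectors. Hence
\begin{equation}\label{eq:merge}
C=[\,C'\ \ C''\,],\qquad P=\begin{bmatrix}P'\\P''E'\end{bmatrix}.
\end{equation}

For $d\le m$ we compute $C$ and $P$ recursively, splitting the columns as evenly
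as possible. One column costs $O(m)$. Apart from the two recursive calls,
\eqref{eq:merge} requires only
\[
E'X''=X''-C'(P'X'')\qquad\text{and}\qquad P''E'=P''-(P''C')P' .
\]
Each of these four products has one dimension $m$ and two dimensions at most
$d$. It therefore reduces to $\lceil m/d\rceil$ products of $d\times d$ matrices
and costs $O(md^{\omega-1})$. At depth $t$ of the recursion the total cost is
$O\bigl(2^tm(d/2^t)^{\omega-1}\bigr)$. Since $\omega>2$, the sum over $t$ is
$O(md^{\omega-1})$. This settles the case $e\le m$.

If $e>m$, treat the columns in $\lceil e/m\rceil$ successive groups $X''$ of at
most $m$ columns, and store the current $m\times m$ matrix $E'$. For each group,
form $E'X''$, apply the recursion to it, form $P''E'$, and replace $E'$ by
$E'-C''(P''E')$. This costs $O(m^\omega)$ per group and $O(em^{\omega-1})$ in
all.
\end{proof}

Theorem~\ref{thm:cost} counts operations in $\ZZ$. The count in
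\cite[Theorem~1]{LNP} concerns operations in $\Z_p$ for one {\bf pass} of the
digit decoder, that is, for solving one system \eqref{eq:digit} at each stage.
It leaves out the computation of the right-hand sides, and so do we in the next
result.

\begin{Cor}\label{cor:cost}
Suppose that the window contains at most $e$ erasures, and let $m=(n-k)(T+1)$.
The systems in one pass of the digit decoder can be solved with
\[
O\bigl(r\,m\,e^{1.38}\bigr)\ \text{ if } e\le m,\qquad\quad
O\bigl(r\,e\,m^{1.38}\bigr)\ \text{ if } e>m
\]
operations in $\Z_p$. If $M\le\mu^{3.1}$, this number is
\[
O\bigl(r\,e^2m^{0.8}\bigr)\ \text{ if } e\le m,\qquad\quad
O\bigl(r\,e^{0.8}m^2\bigr)\ \text{ if } e>m,
\]
as stated in \cite[Theorem~1]{LNP}.
\end{Cor}

\begin{proof}
There are at most $r$ systems, each with at most $m$ equations and $e$ unknowns.
Apply Theorems~\ref{thm:list} and~\ref{thm:cost} to each of them, with $\Z_p$ in
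place of $R$ and $\omega=2.38$. Step~1 parametrizes the solutions, the free
unknowns being those with $\pi_j=0$. Step~2 either detects that there is no
solution or returns the one with prescribed values of the free unknowns. The
total cost is $O(rM\mu^{1.38})$, and
$M\mu^{1.38}=\mu^2M^{0.8}\,(M/\mu^{3.1})^{0.2}$.
\end{proof}

The second assertion cannot be extended to all $m$ and $e$.

\begin{Ex}\label{ex:lower}
Let $r=1$, $i=T=0$, $m,e\ge2$ and $H(D)=[\,A\ \ I_m\,]$. Send the zero codeword
and erase the first $e$ symbols, so that \eqref{eq:system} is $Ax=0$. If every
entry of $A$ is $1$, the list has $p^{e-1}$ elements. Changing any one entry to
$0$ raises the rank to two and leaves $p^{e-2}$ elements. Hence a deterministic
algorithm that receives the system and finds the number of its solutions must
use all $me$ entries of the all-ones matrix. This takes at least $M\mu/2$
operations, which is not $O(\mu^2M^{0.8})$ when $M/\mu^5\to\infty$. Thus
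\eqref{eq:cost} fails both for $e=2$, $m\to\infty$ and for $m=2$, $e\to\infty$.
\end{Ex}

For a general exponent $\omega$ over $\Z_p$, the proof of
Corollary~\ref{cor:cost} gives \eqref{eq:cost} when $M\le\mu^{5(3-\omega)}$. For
fixed $p$, the recent preprint \cite{ABZ} allows any $\omega>9/4$, which would
extend the range to $M\le\mu^{3.7}$. As $\omega$ tends to $2$, the exponent
$5(3-\omega)$ tends to the exponent $5$ of Example~\ref{ex:lower}.

\end{document}
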